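# Classifying the structural nested models for time-to-event that can be fitted by G-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural nested model describes the effect of a time-varying treatment through a contrast between two conditional survival distributions. Its attraction is G-estimation, which needs no model for the dependence of prognosis on the covariates. We determine all regular contrasts that allow this. Regularity means that effects can be composed, vary smoothly, and can be compared without choosing a time scale. With complete follow-up the list consists of the quantile shift function and a one-parameter family joining the risk ratio, the risk difference and the survival ratio. For contrasts that can be computed from limited follow-up, the density ratio replaces the shift function. Every other regular contrast requires a sample size exponential in the number of covariate measurements, even in a randomized trial. A second theorem shows that, for smooth models of any form, G-estimation, variation independence and freedom from artificial censoring cannot be had together.

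## 1 Introduction

This paper determines which structural nested models for a failure time can be fitted by G-estimation. The main result is that the list is short, and that it consists essentially of the models found one at a time since 1989.

Structural nested failure time models (SNFTMs) were introduced by Robins (1989, 1992) and are developed systematically in Lok, Gill, van der Vaart and Robins (2004). They compare survival with and without a last dose of treatment by matching quantiles. If the treatment probabilities are known, hypotheses about the resulting shift functions can be tested without any model for the covariates or for untreated survival.

The price is that a shift function may refer to times beyond the end of follow-up. The usual remedy, artificial censoring, discards observed events and causes numerical trouble (Joffe et al., 2012; Vansteelandt and Joffe, 2014). Later authors therefore based structural nested models on ratios of cumulative risks (Picciotto et al., 2012) or of survival probabilities (Martinussen et al., 2011; Seaman et al., 2020). These need no artificial censoring. However, their parameters are not variation independent of untreated survival: some combinations of the two do not define a survival curve.

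As an illustration, consider a study of time to stroke in which the dose of an anticoagulant is revised at every clinic visit. After a modest number of visits no two patients share a history. The investigator would like a model that can be fitted in spite of this, makes sense for every prognosis, and refers only to the period of observation. We shall see that no smooth model meets all three demands.

In Section 3 we show that distribution-free tests exist exactly for *collapsible* contrasts, for which pooling strata with a common effect preserves that effect. This step adapts known arguments, in particular the mixture argument of Robins and Ritov (1997).

In Section 4 we classify the collapsible contrasts. The closest earlier results start from a model of a given form. For generalized linear models, Gail et al. (1984), Neuhaus and Jewell (1993) and Daniel et al. (2021) single out the identity and logarithmic links, and Robins and Rotnitzky (2004) show that G-estimation fails for the logistic link. For failure times, collapsibility has been checked model by model (Martinussen and Vansteelandt, 2013; Brathovde et al., 2024). Farewell et al. (2026) represent effects as group actions on distributions and connect collapsibility with affine actions. We assume no link function or other form: the treated survival probability at one time may depend on the whole untreated curve. The proof shows that small effects form a Lie algebra of operators, and then determines this algebra. To our knowledge no such classification has been given before.

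In Section 5 we check that every contrast on the list gives estimating equations for a time-varying treatment. In Section 6 we show, under much weaker assumptions, that variation independence singles out the SNFTM.

## 2 Formalization of the problem

We use the setting of Lok et al. (2004). Visits take place at times $0=\tau_0<\dots<\tau_K$, and follow-up ends at $\tau_{K+1}$. At visit $k$ a covariate $L_k$ is recorded and a treatment $A_k$ is chosen, both from countable sets. Overlines denote histories, and $T$ is the failure time. We adopt their assumptions of consistency, no unmeasured confounding and an admissible baseline treatment $0$.

Given $\bar L_k,\bar A_k$ and $T>\tau_k$, let $F_k^1$ be the distribution function of the failure time if treatment is stopped after the dose $A_k$. Let $F_k^0$ be the same function with $A_k$ replaced by $0$. Both vanish for $t\le\tau_k$. The G-computation formula (Lok et al., 2004, Theorem 3.2) amounts to the recursion

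$$F_k^1(t)=E\Big[1\{T\le t\wedge\tau_{k+1}\}+1\{T>\tau_{k+1}\}F^0_{k+1}(t)\,\Big|\,\bar L_k,\bar A_k,T>\tau_k\Big],\qquad t\le\tau_{K+1}.\tag{1}$$

A structural nested model specifies some contrast between $F_k^0$ and $F_k^1$ as a function of $(\bar L_k,\bar A_k)$. Our subject is the choice of this contrast.

Map the time remaining after a visit onto $[0,1]$, and call a function smooth if it is infinitely differentiable on this closed interval. Let $\mathcal P$ be the set of smooth $F$ with $F(0)=0$ and $F'>0$ that satisfy one of the following two conditions. We treat the two cases side by side.

* *Complete follow-up:* $F(1)=1$.
* *Limited follow-up:* $F(1)<1$, the remaining mass being assigned to the event $T>1$.

Let $V$ be the space of smooth $h$ with $h(0)=0$ and, under complete follow-up, also $h(1)=0$. It carries the topology of the norms $\|h\|_N=\max_{j\le N}\sup|h^{(j)}|$. Then $\mathcal P$ is an open convex subset of a translate of $V$. Let $\Gamma$ be the group of smooth bijections of $[0,1]$ with positive derivative.

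**Definition 2.1** *(contrasts).* A contrast is a map $e$ from $\mathcal P\times\mathcal P$ to an arbitrary set such that $F_1\mapsto e(F_0,F_1)$ is one-to-one for each $F_0$, and $e(F,F)$ is the same for all $F$. Two contrasts are equivalent if they have the same level sets. A contrast is collapsible if its level sets are convex.

Thus the untreated law and the contrast determine the treated law, and a single value of the contrast means "no effect". Equivalent contrasts give the same models. All that matters is when two strata have the same effect,

$$e(F_0,F_1)=e(G_0,G_1).\tag{2}$$

We call a contrast *regular* if it satisfies the following assumptions.

**Assumption 2.2** *(composition).* If (2) holds and $e(F_1,F_2)=e(G_1,G_2)$, then $e(F_0,F_2)=e(G_0,G_2)$.

**Assumption 2.3** *(no preferred time scale).* Equation (2) is preserved when all four functions are composed on the right with the same $\varphi\in\Gamma$.

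**Assumption 2.4** *(continuity).* Equation (2) is preserved when the four laws converge in total variation to elements of $\mathcal P$.

**Assumption 2.5** *(smoothness).* Each element of $\mathcal P$ has an open convex neighbourhood $U\subset\mathcal P$ such that (2) has a solution $G_1=M(F_0,F_1,G_0)$ for all $F_0,F_1,G_0\in U$, and $M$ is twice continuously differentiable on $U^3$.

**Assumption 2.6** *(non-anticipation; limited follow-up only).* On $U^3$, the value $M(F_0,F_1,G_0)(t)$ depends only on the restrictions of $F_0,F_1,G_0$ to $[0,t]$.

The solution $M$ is unique by Definition 2.1. It is the result of transferring the effect seen in one stratum to another. Differentiability means that the directional derivatives exist and are jointly continuous in the point and the directions. The derivatives are then multilinear and symmetric, and the chain rule holds (Hamilton, 1982, Part I, Section 3).

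In the anticoagulant study, Assumption 2.2 says that the effect of a high dose versus none is determined by the effects of high versus low and of low versus none. Assumption 2.3 says that equality of effects does not depend on the clock used. It concerns the contrast, and a parametric model for its values may still use a particular clock. Assumption 2.6 says that effects up to time $t$ can be measured and transferred using data censored at $t$.

Many contrasts are regular. Examples are the odds ratio and the hazard ratio, both as functions of time, and under complete follow-up the curve $F_1\circ F_0^{-1}$. A contrast defined on a wider class of laws falls under our results if its restriction to $\mathcal P$ is regular.

## 3 G-tests

To show that G-estimation is impossible it suffices to consider a very favourable study. A binary covariate is measured $K$ times, giving a history $L$ that is uniform on $\{0,1\}^K$. A single treatment $A\in\{0,1\}$ is then assigned by a fair coin. Given $L=l$ and $A=a$, the remaining time $T$ has law $F_{a,l}\in\mathcal P$. We observe $n$ independent patients.

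For a nonempty set $\mathcal C\subset\mathcal P\times\mathcal P$, let $H(\mathcal C)$ be the hypothesis that $(F_{0,l},F_{1,l})\in\mathcal C$ for all $l$. For $G=(G_0,G_1)$, let $Q_G$ be the law with $F_{a,l}=G_a$ for all $l$.

**Definition 3.1** *(G-tests).* A contrast admits G-tests if for each level set $\mathcal C$ and each pair $G\notin\mathcal C$ there is an $n$ with the following property. For every $K$, some test based on $n$ patients has level $1/4$ under $H(\mathcal C)$ and power at least $3/4$ at $Q_G$.

Both hypotheses say that the effect is the same for all histories, and they specify different values for it. The definition therefore asks only that any two constant effects can be told apart, with known treatment probabilities and no assumption on prognosis.

**Theorem 3.2** *(G-tests and collapsibility).*

(i) *If $G$ is a convex combination of two points of $\mathcal C$, then every test of level $\alpha$ for $H(\mathcal C)$ has power at most $\alpha+n^22^{-K-1}$ at $Q_G$.*

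(ii) *If $\mathcal C$ is convex and closed in $\mathcal P\times\mathcal P$ for total variation, and $G\notin\mathcal C$, then there are tests with both error probabilities at most $e^{-cn}$, where $c>0$ does not depend on $K$.*

*Hence a contrast satisfying Assumption 2.4 admits G-tests if and only if it is collapsible. Otherwise there are two constant effects that cannot be separated with fewer than $2^{K/2}$ patients.*

**Proof.** For (i), assign to each $l$ independently one of the two points of $\mathcal C$, using the weights of the convex combination as probabilities. Every assignment satisfies $H(\mathcal C)$, so the test rejects with probability at most $\alpha$ under the resulting mixture. The covariates and treatments have the same law under this mixture as under $Q_G$. Given these variables, if the $n$ histories are distinct, the failure times are independent with laws $G_{A_i}$, again as under $Q_G$. The histories fail to be distinct with probability at most $\binom n2 2^{-K}$.

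For (ii), identify a pair of laws with the corresponding joint density of $(A,T)$. Then $G$ has $L^1$-distance $\varepsilon>0$ from $\mathcal C$. By the Hahn–Banach theorem there is a function $\phi$ with $|\phi|\le1$ such that the mean of $\phi(A,T)$ under $G$ exceeds its supremum over $\mathcal C$ by $\varepsilon$. Under $H(\mathcal C)$ the marginal law of $(A,T)$ belongs to $\mathcal C$, by convexity. Compare the sample mean of $\phi$ with the midpoint of the gap. Hoeffding's inequality gives the claim with $c=\varepsilon^2/8$.

The last assertions follow by applying (i) and (ii) to the level sets. $\square$

## 4 Classification

For $\theta\in[0,1]$ put $\rho_\theta(x)=(1-\theta)x+\theta(1-x)$. The table shows three kinds of contrast, together with the map $\Phi$ that applies a given effect to an untreated law.

| Contrast | Value at $(F_0,F_1)$ | $\Phi F$ |
|---|---|---|
| shift function (complete follow-up) | $\gamma=F_0^{-1}\circ F_1$ | $F\circ\gamma$ |
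| $\theta$-contrast (either case) | $\delta=(F_1-F_0)/\rho_\theta(F_0)$ | $F+\delta\,\rho_\theta(F)$ |
| density ratio (limited follow-up) | $r=F_1'/F_0'$ | $\int_0^{\cdot}r\,dF$ |

The shift function gives the SNFTM. The $\theta$-contrast is equivalent to the risk ratio for $\theta=0$, to the risk difference for $\theta=\frac12$, and to the survival ratio, or hazard difference, for $\theta=1$. So the endpoints of this family give the models of Picciotto et al. (2012) and Seaman et al. (2020). The density ratio gives a continuous-time form of the multiplicative mean model of Robins (1994), applied to the indicators of failure in short intervals.

**Theorem 4.1** *(classification).* *Let $e$ be a regular contrast.*

(a) *Under complete follow-up, $e$ admits G-tests if and only if it is equivalent to the shift function or to a $\theta$-contrast.*

(b) *Under limited follow-up, $e$ admits G-tests if and only if it is equivalent to the density ratio or to a $\theta$-contrast.*

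All the listed contrasts are regular. Assumptions 2.2, 2.3 and 2.6 are read off from the table, using that $\rho_\theta(F_1)/\rho_\theta(F_0)=1+(1-2\theta)\delta$. Convergence in total variation implies uniform convergence of the distribution functions and, under complete follow-up, of their inverses. It also implies almost everywhere convergence of the densities along a subsequence. This gives Assumption 2.4. Finally, $M(F_0,F_1,G_0)=\Phi G_0$ is built from smooth operations. Any zero of $\rho_\theta(F_0)$ lies at an endpoint, is simple, and cancels against a zero of $F_1-F_0$.

Each $\Phi$ in the table is affine, so the level sets are convex and sufficiency follows from Theorem 3.2.

Necessity is proved in the appendices. Appendix A shows that the infinitesimal effects of a collapsible contrast form a Lie algebra. Its elements can involve the untreated curve only through its current value, its current density and one integral over the past. Appendix B shows that these three ingredients cannot be mixed. Appendix C returns from infinitesimal to finite effects.

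## 5 Mimicking counterfactual distributions

The necessity part of Theorem 4.1 used a single treatment. We now check that the listed contrasts can be used with any number of treatments. The construction puts those of Lok et al. (2004), Picciotto et al. (2012) and Seaman et al. (2020) in a common form.

Fix one of the listed contrasts. Let $\Psi_k$ be the map that removes the effect of $A_k$, so that $\Psi_kF_k^1=F_k^0$. In the three cases it acts on functions on $(\tau_k,\tau_{K+1}]$ by

$$\Psi_kY=Y\circ\gamma_k^{-1},\qquad \Psi_kY=\frac{Y-\theta\delta_k}{1+(1-2\theta)\delta_k},\qquad \Psi_kY=\int_{(\tau_k,\cdot]}\frac{dY}{r_k}.$$

Here $\gamma_k,\delta_k,r_k$ depend on $(\bar L_k,\bar A_k)$. They need not be smooth. We assume that $\gamma_k$ is an increasing bijection, that $\delta_k$ is bounded, and that the denominators are bounded away from zero.

Start from $Y_{K+1}(t)=1\{T\le t\}$. If $T>\tau_k$, put $Y_k=\Psi_kY_{k+1}$ after time $\tau_k$ and $Y_k=0$ up to that time. If $T\le\tau_k$, put $Y_k=Y_{k+1}$.

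**Theorem 5.1** *(mimicking).* *For every $k\le K$ and $t\le\tau_{K+1}$,*
$$E\big[Y_k(t)\mid\bar L_k,\bar A_k,T>\tau_k\big]=F_k^0(t),$$
*which does not depend on $A_k$.*

**Proof.** We use backward induction. On $T\le\tau_{k+1}$ we have $Y_{k+1}(t)=1\{T\le t\wedge\tau_{k+1}\}$. On $T>\tau_{k+1}$ the conditional mean of $Y_{k+1}(t)$ is $F^0_{k+1}(t)$ by the induction hypothesis; for $k=K$ both are zero. So (1) gives
$$E[Y_{k+1}(t)\mid\bar L_k,\bar A_k,T>\tau_k]=F_k^1(t).$$
The map $\Psi_k$ is determined by $(\bar L_k,\bar A_k)$ and commutes with this conditional expectation, in the third case by Tonelli's theorem. $\square$

It follows that $1\{T>\tau_k\}\,q_k\,Y_k(t)$ has mean zero for every bounded function $q_k(\bar L_k,\bar A_k)$ that is centred under the treatment probabilities at visit $k$. These are the G-estimating functions. For the shift function, $Y_0(t)=1\{T_0^\gamma\le t\}$, where $T_0^\gamma$ is the mimicking variable of Lok et al. (2004).

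## 6 Variation independence

A $\theta$-contrast cannot be combined with every prognosis. For instance, a treatment cannot lower the hazard by $\psi$ in a stratum whose hazard is below $\psi$. We show that only shift functions avoid this difficulty. Definition 2.1 and Assumptions 2.2–2.6 are not used in this section.

Consider any model $F_1=\Phi_\psi F_0$, with $\psi$ in an open interval around $0$ and $\Phi_0$ the identity. Call it *variation independent* if every $\Phi_\psi$ maps all of $\mathcal P$ into $\mathcal P$. Say that it admits G-tests if the graph of each $\Phi_\psi$ has the property required of $\mathcal C$ in Definition 3.1. Call it *non-anticipating* if $\Phi_\psi F(t)$ depends only on the restriction of $F$ to $[0,t]$. It is the failure of this last property that leads to artificial censoring.

**Theorem 6.1** *(uniqueness of the SNFTM).* *Suppose that the model is variation independent and admits G-tests, and that $\psi\mapsto\Phi_\psi F(t)$ is differentiable for all $F$ and $t$.*

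(i) *There is a function $v$ such that $\frac{\partial}{\partial\psi}\Phi_\psi F(t)\big|_{\psi=0}=v(t)F'(t)$ for all $F\in\mathcal P$ and $0<t<1$. That is, to first order the model is the time shift $t\mapsto t+\psi v(t)$.*

(ii) *If the model is also non-anticipating, then $v=0$.*

(iii) *If follow-up is complete and each $\Phi_\psi$ is a bijection of $\mathcal P$, then $\Phi_\psi F=F\circ\gamma_\psi$ with $\gamma_\psi\in\Gamma$.*

By (ii), a differentiable model that meets all three demands of the introduction has no first-order effect at $\psi=0$. The theorem concerns variation independence from the untreated law. It does not exclude the use of a different nuisance parameter, as in Richardson et al. (2017) and Zhao et al. (2026).

**Proof.** By Theorem 3.2(i) the graph of $\Phi_\psi$ is convex, so $\Phi_\psi$ is affine.

(i) Fix $t$. Represent a law by the pair $(f,m)=(F',1-F(1))$, where $m=0$ under complete follow-up. The affine function $F\mapsto\Phi_\psi F(t)$ extends to a linear functional $k_\psi$ on the span of these pairs. On positive multiples of laws it lies between $0$ and $\int f+m$. By adding a small multiple of a law, the same holds for all nonnegative pairs. By the Riesz representation theorem,
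$$k_\psi(f,m)=\int_0^1\kappa_\psi f+\kappa^*_\psi m,\qquad 0\le\kappa_\psi,\kappa^*_\psi\le1,$$
with $\kappa_0=1_{[0,t]}$ and $\kappa_0^*=0$.

Let $f(s)=(s-t)u(s)$ with $u\ge0$ smooth, and let $m\ge0$. Since $\kappa_\psi-\kappa_0$ is nonpositive before $t$ and nonnegative after $t$, the function $\psi\mapsto k_\psi(f,m)$ has a minimum at $0$. Its derivative there vanishes. Every pair with $f(t)=0$ is a difference of two such pairs. So the derivative of $k_\psi$ at $0$ is a multiple $v(t)f(t)$ of evaluation at $t$.

(ii) Non-anticipation gives $\int\kappa_\psi f=0$ for all smooth $f$ of integral zero supported in $(t,1)$. Hence $\kappa_\psi$ equals a constant $c_\psi$ almost everywhere on $(t,1)$. Applying (i) to a nonnegative $f\neq0$ supported in $(t,1)$ gives $c_\psi=o(|\psi|)$. Therefore
$$v(t)\psi+o(|\psi|)=k_\psi(1,0)-k_0(1,0)\le(1-t)c_\psi=o(|\psi|)$$
for both signs of $\psi$, and $v(t)=0$.

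(iii) This is a version of the classical Banach–Stone argument. The action of $\Phi_\psi$ on densities extends to a linear bijection $S$ of the smooth functions. Both $S$ and $S^{-1}$ preserve nonnegativity and integrals. So $Sf(t)=\int f\,d\mu_t$ and $S^{-1}f(s)=\int f\,d\nu_s$ for nonzero finite measures $\mu_t,\nu_s$.

For $f(x)=(x-t)^2$ we have $\int S^{-1}f\,d\mu_t=f(t)=0$. Hence $\nu_s$ is concentrated at $t$ for every $s$ in the support of $\mu_t$. If there were two such points $s$, the values of $S^{-1}f$ at them would be in a fixed ratio for all $f$, contradicting surjectivity. So $Sf=w\cdot(f\circ\gamma)$, where $w=S1>0$ and $\gamma=S(\mathrm{id})/w$ are smooth.

The same holds for $S^{-1}$, so $\gamma$ is a diffeomorphism, and preservation of integrals gives $w=|\gamma'|$. Thus $\Phi_\psi F$ equals $F\circ\gamma_\psi$ or $1-F\circ\gamma_\psi$, according as $\gamma_\psi$ increases or decreases. Take $F<G$ on $(0,1)$. Then $\Phi_\psi G(\frac12)-\Phi_\psi F(\frac12)$ is positive in the first case and negative in the second. It is continuous in $\psi$ and positive at $0$, so the first case always holds. $\square$

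## 7 Summary and extensions

A regular contrast of survival distributions allows G-estimation only if it is the shift function, a $\theta$-contrast or the density ratio. Only the first can be combined with every untreated law, and only the others are non-anticipating. Theorem 6.1 shows that this conflict persists outside the class of regular contrasts.

No assumption of Theorem 4.1 can simply be omitted. Each of the following contrasts is collapsible, is not on the list, and satisfies all assumptions except the one named.

* *Composition:* the function $\delta$ defined pointwise by $F_1=F_0+\delta+\delta^3F_0$.
* *Time scale* (limited follow-up): the ratio of restricted means $\int_0^t(1-F_1)\big/\int_0^t(1-F_0)$, as a function of $t$.
* *Continuity:* $(F_1-F_0)/F_0'(0)$.
* *Smoothness:* the pair $(F_0,F_1)$ itself, with all pairs $(F,F)$ identified.
* *Non-anticipation:* the pair $(c,\gamma)\in(0,\infty)\times\Gamma$ defined by $F_1=c\,F_0\circ\gamma$.

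The classification does not cover models that constrain only a summary of the treated law, such as its mean. We also leave open the case of competing risks, where the operators in Appendix A become matrix-valued.

## A Infinitesimal effects

In all three appendices $e$ is regular and collapsible. Put $I(t)=t$ under complete follow-up and $I(t)=t/2$ under limited follow-up, so that $I\in\mathcal P\subset I+V$. Let $\mathcal D_0$ be the smooth functions with compact support in $(0,1)$. The partial derivatives of $M$ are written $\partial_1M,\partial_2M,\partial_3M$. Definition 2.1 gives

$$M(F,F,G)=G,\qquad M(F,H,F)=H.\tag{3}$$

A *field* is a continuous affine map $Z:I+V\to V$, and $Z^\circ$ denotes its linear part. For fields $Z,W$, and for $\varphi\in\Gamma$ and $v\in\mathcal D_0$, define
$$[Z,W]=Z^\circ W-W^\circ Z,\qquad Z^\varphi(F)=Z(F\circ\varphi^{-1})\circ\varphi,\qquad D_vZ(F)=v\,Z(F)'-Z^\circ(vF').$$

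**Lemma A.1.** *There is a linear space $\mathfrak g$ of fields with the following properties.*

(a) *For each $F\in\mathcal P$, the map $Z\mapsto Z(F)$ is a bijection from $\mathfrak g$ to $V$. If $F,G$ lie in a common set $U$ from Assumption 2.5, then*
$$Z(G)=\partial_2M(F,F,G)\,Z(F).\tag{4}$$

(b) *If $Z,W\in\mathfrak g$, then $[Z,W]$, $Z^\varphi$ and $D_vZ$ belong to $\mathfrak g$.*

(c) *There is an $N$ such that $\|Z^\circ h\|_1\le C_Z\|h\|_N$ for all $Z\in\mathfrak g$ and $h\in V$.*

(d) *Suppose follow-up is limited. If $h=0$ on $[0,t]$, then $Z^\circ h=0$ on $[0,t]$. If $Z(I)=0$ on $[0,t]$, then $Z(F)=0$ on $[0,t]$ for all $F$.*

**Proof.** For $F,G\in U$ and $w\in V$ put $Z_{F,w}(G)=\partial_2M(F,F,G)w$. By collapsibility and uniqueness, $M$ is affine in its third argument. So $Z_{F,w}$ is affine on $U$ and extends uniquely to a field. By (3), $Z_{F,w}(F)=w$. Let $\mathfrak g_F=\{Z_{F,w}:w\in V\}$. This space does not depend on the choice of $U$, because $M$ is unique.

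For $\tilde F\in U$ and $H$ near $F$ we have $M(F,H,G)=M(\tilde F,M(F,H,\tilde F),G)$, since both sides apply the effect $e(F,H)$ to $G$. Differentiating in $H$ at $F$ gives $\mathfrak g_F\subset\mathfrak g_{\tilde F}$, and by symmetry the two are equal. As $\mathcal P$ is connected, all the $\mathfrak g_F$ equal one space $\mathfrak g$. This proves (a).

For $H,\tilde H,G$ near $F$, Assumption 2.2 gives
$$M\big(F,H,M(F,\tilde H,G)\big)=M\big(F,M(F,H,\tilde H),G\big).$$
Let $w=Z(F)$ and $y=W(F)$, and put $H=F+\varepsilon w$ and $\tilde H=F+\eta y$. The mixed derivative at $\varepsilon=\eta=0$ is
$$Z^\circ W(G)=\partial_2^2M(F,F,G)(w,y)+Z_{F,Z^\circ y}(G).$$
Interchange $Z$ and $W$ and subtract. The second derivative is symmetric and cancels, so $[Z,W]\in\mathfrak g$.

Assumption 2.3 gives $(Z_{F,w})^\varphi=Z_{F\circ\varphi,\,w\circ\varphi}\in\mathfrak g$. With $\varphi=\mathrm{id}+\varepsilon v$, the derivative of $Z^\varphi(G)$ at $\varepsilon=0$ is $D_vZ(G)$. Equation (4) characterizes $\mathfrak g$ and passes to this derivative. This proves (b).

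The bilinear map $(w,h)\mapsto Z_{I,w}^\circ h=\partial_3\partial_2M(I,I,I)(w,h)$ is jointly continuous. Its $\|\cdot\|_1$-norm is therefore at most $C\|w\|_N\|h\|_N$ for some $C$ and $N$, which gives (c). Part (d) follows by differentiating Assumption 2.6. $\square$

By (a), an element of $\mathfrak g$ that vanishes at one law vanishes everywhere. The next lemma uses this to exclude dependence between separate periods of time.

**Lemma A.2.** *If $Z\in\mathfrak g$ and $h\in\mathcal D_0$, then $(Z^\circ h)'=0$ outside the support of $h$.*

**Proof.** Let $v_1,v_2\in\mathcal D_0$ have disjoint supports, and put $W=D_{v_1}D_{v_2}Z$. Terms containing a product of $v_1$ and $v_2$ or their derivatives vanish, which leaves

$$W(F)=-v_1\big(Z^\circ(v_2F')\big)'-v_2\big(Z^\circ(v_1F')\big)'.\tag{5}$$

Choose $u_1,u_2\in\mathcal D_0$ with disjoint supports and with $u_i=1$ near the support of $v_i$. Then $W^\circ(u_2F')=-v_1(Z^\circ(v_2F''))'$, and symmetrically for $u_1$. Applying (5) to $W,u_1,u_2$ therefore gives
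$$D_{u_1}D_{u_2}W(F)=\Big(v_1\big(Z^\circ(v_2F'')\big)'\Big)'+\Big(v_2\big(Z^\circ(v_1F'')\big)'\Big)'.$$
This field belongs to $\mathfrak g$ and vanishes at $I$, because $I''=0$. Hence it is zero.

Its two terms have disjoint supports, so each is zero. Thus $v_1(Z^\circ(v_2F''))'$ is constant, and having compact support it vanishes. Take $F(t)=I(t)+t(t-1)/2$ and $v_2=h$, and let $v_1$ vary. $\square$

Let $\mathcal D$ consist of the $h\in V$ that vanish near $0$ and, under complete follow-up, also near $1$. Let $\Gamma_0$ consist of the $\varphi\in\Gamma$ that equal the identity near both endpoints.

For $0<t<1$, the functional $h\mapsto(Z^\circ h)'(t)$ on $\mathcal D_0$ is a distribution of order at most $N$ supported at $t$, by Lemmas A.1(c) and A.2. Such a distribution has the form $\sum_{j\le N}k_j(t)h^{(j)}(t)$ (Hörmander, 1990, Theorem 2.3.4). Testing on functions that are locally polynomials shows that the $k_j$ are infinitely differentiable on $(0,1)$. Under limited follow-up the formula extends to $h\in\mathcal D$ by Lemma A.1(d). Integrating from $0$ and then by parts gives

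$$Z^\circ h(t)=\int_0^tq\,h+\sum_{j<N}a_j(t)h^{(j)}(t),\qquad h\in\mathcal D,\ 0<t<1,\tag{6}$$

with unique coefficients $q,a_j\in C^\infty(0,1)$. Under complete follow-up, $Z^\circ h$ is constant near $1$ and vanishes at $1$. Then $\int_0^1qh=0$ for all $h\in\mathcal D$, so $q=0$. In both cases $Z^\circ\mathcal D\subset\mathcal D$.

Put $\mathcal A=I+\mathcal D$. Let $\mathfrak h$ be the set of restrictions to $\mathcal A$ of those $Z\in\mathfrak g$ with $Z(I)\in\mathcal D$. Since $Z^\circ\mathcal D\subset\mathcal D$, evaluation at any $F\in\mathcal P\cap\mathcal A$ is a bijection from $\mathfrak h$ to $\mathcal D$. Moreover $\mathfrak h$ is closed under brackets, under the $D_v$, and under $Z\mapsto Z^\varphi$ for $\varphi\in\Gamma_0$.

**Lemma A.3.** *Every $Z\in\mathfrak h$ has the form*

$$Z(F)=aF'+\int_0^{\cdot}q\,(F-I)+bF+c,\qquad a,q,b,c\in C^\infty(0,1).\tag{7}$$

**Proof.** Suppose that a derivative of order at least two occurs in (6) for some element of $\mathfrak h$. Let $m\ge2$ be the highest order occurring in $\mathfrak h$. Choose $Z$ whose coefficient $a=a_m$ is nonzero at some $t_0$. Then $W=D_vZ$ has $m$th coefficient $\tilde a=va'-mv'a$.

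The linear part of $[Z,W]$ is the commutator of the two differential operators, plus terms involving at most $m$ derivatives of $h$. In that commutator $h^{(2m-1)}$ has coefficient $m(a\tilde a'-\tilde aa')$. Since $[Z,W]\in\mathfrak h$ and $2m-1>m$, this coefficient vanishes. But if $v(t_0)=v'(t_0)=0$ and $v''(t_0)=1$, its value at $t_0$ is $-m^2a(t_0)^2\ne0$. $\square$

## B The three types of infinitesimal effect

**Lemma B.1.** *At least one of the following holds.*

1. *$\mathfrak h$ contains $F\mapsto zF'$ for every $z\in\mathcal D_0$.*
2. *For some $\theta\in[0,1]$, $\mathfrak h$ contains $F\mapsto z\rho_\theta(F)$ for every $z\in\mathcal D$.*
3. *Follow-up is limited, and $\mathfrak h$ contains $F\mapsto\int_0^\cdot z\,dF$ for every $z\in\mathcal D_0$.*

**Proof.** For $a\in\mathcal D_0$ and $\xi=(p,b,c)\in\mathcal D_0^3$, let $\langle a,\xi\rangle$ denote the map
$$F\mapsto aF'+\int_0^\cdot p\,dF+bF+c$$
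on $\mathcal A$. It is zero only if all its coefficients are zero. Direct calculation gives

$$D_v\langle a,\xi\rangle=\langle va'-v'a,\ v\xi'\rangle,\qquad\langle a,\xi\rangle^\varphi=\langle(a\circ\varphi)/\varphi',\ \xi\circ\varphi\rangle,\tag{8}$$

and, for $Z$ as in (7),

$$D_vZ=\langle va'-v'a,\ v\xi_Z\rangle,\qquad\xi_Z=(-q,\ q+b',\ c'-qI).\tag{9}$$

*Case 1: some $Z\in\mathfrak h$ has $a\not\equiv0$.* By (9), $\mathfrak h$ then contains an element $\langle a,\xi\rangle$ with a new $a\not\equiv0$. The group $\Gamma_0$ is transitive on $(0,1)$, so by (8) we may take this $a$ to be nonzero at any prescribed point.

We remove $\xi$ by a quadratic combination of the $D_v$, a device familiar from the representation theory of vector fields (e.g. Billig and Futorny, 2016). For $v\in\mathcal D_0$ put $u=tv$ and
$$\Omega=D_{tv}D_u-D_vD_{tu}+D_{uv}.$$
On $\xi$ this acts as $tv(u\xi')'-v(tu\xi')'+uv\xi'=0$. On the first coefficient write $D_va=va'-v'a$. Using $D_{tv}a=tD_va-va$ and $D_v(ta)=tD_va+va$, we find
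$$\Omega a=-2vD_ua+D_v(ua)+D_{uv}a=2(vu'-v'u)a=2v^2a.$$
So $\langle v^2a,0\rangle\in\mathfrak h$. By polarization, $\langle v_1v_2a,0\rangle\in\mathfrak h$ for all $v_1,v_2\in\mathcal D_0$. This gives $\langle z,0\rangle\in\mathfrak h$ for every $z$ supported where $a\ne0$. A partition of unity yields alternative 1.

*Case 2: $a=0$ for all $Z\in\mathfrak h$.* Let $\mathcal N$ be the space of $\xi\in\mathcal D_0^3$ such that $\langle0,u\xi\rangle\in\mathfrak h$ for all $u\in C^\infty(0,1)$. By (8), $\mathcal N$ is invariant under $\Gamma_0$. So the subspace $E=\{\xi(t):\xi\in\mathcal N\}$ of $\mathbb R^3$ does not depend on $t\in(0,1)$. By (9),

$$\xi_Z(t)\in E\quad\text{for all }Z\in\mathfrak h,\ 0<t<1.\tag{10}$$

Near any point there are elements of $\mathcal N$ whose values form a basis of $E$. Using a partition of unity, we get $\langle0,zx\rangle\in\mathfrak h$ for all $z\in\mathcal D_0$ and $x\in E$.

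We claim that $\dim E=1$. If $E=0$, then (10) gives $q=b'=c'=0$ for all $Z$. Every $Z(I)$ would be affine in $t$, whereas these functions fill $\mathcal D$.

If $\dim E\ge2$, take independent vectors $x=(0,\beta,\alpha)$ and $y$ in $E$. Take a nonzero $z\in\mathcal D_0$ supported in an open interval on which $\alpha+\beta I\ne0$. The function $\langle0,z'y\rangle(I)$ is compactly supported in that interval, because $\int_0^tz'\,dI=I'z(t)$. It therefore equals $-u(\alpha+\beta I)$ for some $u\in\mathcal D_0$. Then $\langle0,z'y+ux\rangle$ is a nonzero element of $\mathfrak h$ that vanishes at $I$, which is impossible. This proves the claim.

Let $(\sigma,\beta,\alpha)$ span $E$, and put $\rho(x)=\alpha+\beta x$. Then $\mathfrak h$ contains
$$Z_z(F)=\sigma\int_0^\cdot z\,dF+z\rho(F),\qquad z\in\mathcal D_0.$$

Suppose first that $\sigma\ne0$, and normalize to $\sigma=1$. The field $Z_z$ has $q=-z'$, so follow-up must be limited. We compute
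$$[Z_z,Z_y](F)=\int_0^\cdot(zy'-yz')\rho(F)+\beta\Big(z\int_0^\cdot y\,dF-y\int_0^\cdot z\,dF\Big).$$
Take nonzero $y$ and $z$ supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. The linear part of the bracket maps $h=y'$ to $-\beta z\int_0^1(y')^2$. Lemma A.2 forces $\beta=0$. For general $y,z$ the bracket then has $\xi$-vector $(0,0,\alpha(zy'-yz'))$, and (10) forces $\alpha=0$. This is alternative 3.

Suppose next that $\sigma=0$. By (10), every $Z\in\mathfrak h$ has the form $bF+c$. Assume that $\rho(x_0)=0$ for some $x_0\in(0,1)$, so that $\beta\ne0$. The bracket $[Z_z,Z]=z(\beta c-\alpha b)$ does not depend on $F$. By (10) its derivative in $t$ vanishes, so it is zero. As $z$ is arbitrary, $\beta c=\alpha b$, and hence $Z(F)=(b/\beta)\rho(F)$.

Choose $F\in\mathcal P\cap\mathcal A$ that takes the value $x_0$ at an interior point. All the functions $Z(F)$ vanish at that point, although they fill $\mathcal D$. This contradiction shows that $\rho$ has no zero in $(0,1)$. So it is a multiple of some $\rho_\theta$, and we may take $\rho=\rho_\theta$.

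This is alternative 2 for $z\in\mathcal D_0$. Under limited follow-up it remains to treat $z\in\mathcal D$. Let $Z\in\mathfrak h$ satisfy $Z(I)=z\rho(I)$. Given $t<1$, choose $\tilde z\in\mathcal D_0$ equal to $z$ on $[0,t]$. Lemma A.1(d), applied to $Z-Z_{\tilde z}$, gives $Z(F)=z\rho(F)$ on $[0,t]$. Let $t$ tend to $1$. $\square$

## C From infinitesimal to finite effects

**Lemma C.1.** *Let $H:[0,1]^2\to\mathcal P\cap\mathcal A$ be continuous, and continuously differentiable in its second argument. Suppose that*
$$\frac{\partial}{\partial s}H(\lambda,s)=Z_s(H(\lambda,s))$$
*for fields $Z_s\in\mathfrak h$ that do not depend on $\lambda$. Then $e(H(0,0),H(0,1))=e(H(1,0),H(1,1))$.*

**Proof.** By compactness the square can be divided into a grid of small squares, each mapped into one of the sets $U$. It suffices to prove the assertion for one small square. Assumption 2.2 then joins the squares in the $s$-direction, and transitivity of equality joins them in the $\lambda$-direction.

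So let $F_s$ and $G_s$, $s_0\le s\le s_1$, be two opposite sides of a small square. Put $R(s)=M(F_s,F_{s_1},G_s)$. For $s$ near a given $s_*$, Assumption 2.2 gives
$$R(s)=M\big(F_{s_*},F_{s_1},M(F_s,F_{s_*},G_s)\big).$$
By (3), at a point $(F,F,G)$ we have $\partial_1M=-\partial_2M$, and $\partial_3M$ is the identity. The derivative of $M(F_s,F_{s_*},G_s)$ at $s_*$ is therefore
$$-\partial_2M(F_{s_*},F_{s_*},G_{s_*})Z_{s_*}(F_{s_*})+Z_{s_*}(G_{s_*}),$$
which is zero by (4). So $R$ is constant, and $R(s_0)=R(s_1)=G_{s_1}$. This says that $e(F_{s_0},F_{s_1})=e(G_{s_0},G_{s_1})$. $\square$

**Proof of Theorem 4.1.** Only necessity remains. By Theorem 3.2, $e$ is collapsible, so Lemma B.1 applies.

*Step 1: laws that agree near the endpoints.* According to the alternative that holds in Lemma B.1, let $\Phi F$ be

* $F\circ\gamma$ with $\gamma\in\Gamma_0$,
* $F+\delta\rho_\theta(F)$ with $\delta\in\mathcal D$, or
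* $\int_0^\cdot r\,dF$ with $r-1\in\mathcal D_0$.

We claim that

$$e(F_0,\Phi F_0)=e(G_0,\Phi G_0)\quad\text{whenever all four laws lie in }\mathcal P\cap\mathcal A.\tag{11}$$

Put $H_\lambda=(1-\lambda)F_0+\lambda G_0$. In the first case take $H(\lambda,s)=H_\lambda\circ\gamma_s$, where $\gamma_s=(1-s)\,\mathrm{id}+s\gamma$. In the other two take $H(\lambda,s)=(1-s)H_\lambda+s\Phi H_\lambda$, which lies in $\mathcal P\cap\mathcal A$ by convexity. Lemma C.1 applies, with $Z_s$ the field from Lemma B.1 whose coefficient $z$ is, respectively,
$$\frac{\gamma-\mathrm{id}}{\gamma_s'},\qquad\frac{\delta}{1+s(1-2\theta)\delta},\qquad\frac{r-1}{1+s(r-1)}.$$
The last two denominators equal $\rho_\theta(H(\lambda,s))/\rho_\theta(H_\lambda)$ and $H(\lambda,s)'/H_\lambda'$, so they are positive. This proves (11).

Under limited follow-up, alternative 1 is now impossible. Indeed, take $\gamma\in\Gamma_0$ near the identity with $\gamma(t)>t$. For $G\in\mathcal A$ near $I$, (11) gives $M(I,I\circ\gamma,G)(t)=G(\gamma(t))$, contrary to Assumption 2.6. Each remaining alternative corresponds to a contrast $e^*$ listed in the theorem.

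*Step 2: equality for $e^*$ implies equality for $e$.* Suppose that $e^*(F_0,F_1)=e^*(G_0,G_1)$. By Assumption 2.4 it suffices to approximate these four laws in total variation by laws as in (11).

In this step "the endpoints" means $0$ and $1$ under complete follow-up, and only $0$ under limited follow-up. Choose smooth $\chi_n:[0,1]\to[0,1]$ that vanish near the endpoints, equal $1$ at distance at least $1/n$ from them, and satisfy $t(1-t)|\chi_n'(t)|\le1/n$. This is possible because $1/t$ is not integrable at $0$. Let $g'=1/\rho_\theta$ on $(0,1)$, taking $\theta=\frac12$ in alternatives 1 and 3. For $F\in\mathcal P$ define $F^n$ by
$$g(F^n)=(1-\chi_n)g(I)+\chi_ng(F).$$

Near the endpoints there are constants $c,C>0$ such that $g(F)'$ and $g(I)'$ are at least $c/\rho_\theta(t)$, while $|g(F)-g(I)|\le Ct(1-t)/\rho_\theta(t)$. Hence $g(F^n)'\ge(c-C/n)/\rho_\theta(t)$ there, and $F^n\in\mathcal P\cap\mathcal A$ for large $n$. Also $F^n\to F$ in total variation, since the two agree outside shrinking neighbourhoods of the endpoints.

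For a $\theta$-contrast, equality of effects is the linear relation $g(F_1)-g(F_0)=g(G_1)-g(G_0)$. It is preserved when all four laws are approximated in this way.

For the shift function, approximate $F_0,F_1,G_0$ in this way and replace $G_1$ by $G_0^n\circ(F_0^n)^{-1}\circ F_1^n$. This law lies in $\mathcal P\cap\mathcal A$ and agrees with $G_1$ outside shrinking neighbourhoods of the endpoints.

For the density ratio, use $F_0^n$, $G_0^n$ and $r_n=1+\zeta_n(r-1)$, where $\zeta_n\in\mathcal D_0$, $0\le\zeta_n\le1$ and $\zeta_n\to1$ on $(0,1)$. The resulting treated densities are positive and converge in $L^1$ to $F_1'$ and $G_1'$. In particular their integrals are eventually less than one.

*Step 3: equality for $e$ implies equality for $e^*$.* Suppose that (2) holds. Let $\Phi$ be the map in the table of Section 4 that belongs to $e^*(F_0,F_1)$. It is a continuous affine map of $I+V$ into itself, and $\Phi F_0=F_1$.

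Put $H_j=(1-\varepsilon)F_j+\varepsilon G_j$ for $j=0,1$. Since $\mathcal P$ is open, $\Phi H_0\in\mathcal P$ for small $\varepsilon>0$. By Step 2 and collapsibility,
$$e(H_0,\Phi H_0)=e(F_0,F_1)=e(H_0,H_1).$$
Hence $\Phi H_0=H_1$ by Definition 2.1. As $\Phi$ is affine, $\Phi G_0=G_1$, that is, $e^*(G_0,G_1)=e^*(F_0,F_1)$. So $e$ and $e^*$ are equivalent. $\square$
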